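# Minimax estimation of functional gradient fields under log-concave designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonparametric regression of a scalar response on a random function and estimate the whole gradient field of the regression functional. The loss is the squared norm of the error, integrated over the law of the predictor. This law is assumed to be log-concave with injective covariance, but it is otherwise unknown and its principal components may be dependent. We construct a data-driven estimator that is consistent for every functional in the first-order Sobolev space with a finite fourth moment, including functionals that are nowhere continuous. For gradients of Sobolev-type smoothness $\alpha\in(0,1]$ and normal errors, we determine the minimax rate. It is $(\log n)^{-\alpha(a+1)}$ for every such law whose eigenvalues are of order $j^{-a}$, and the estimator attains it without knowledge of $a$ or $\alpha$. For exponentially decreasing eigenvalues we find the exact constant in the exponent of the minimax risk. We also show that consistency on the Sobolev space is impossible without some restriction on the design.

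## 1. Introduction

In a nonlinear regression on curves, the derivative of the regression functional takes over the role of the slope function. It indicates which changes in the shape of a curve have the greatest effect on the response. Since it varies from curve to curve, one usually wants to know it throughout the population. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where

$$Y=g(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E\varepsilon^2=\sigma^2<\infty, \tag{1}$$

and $X$ has law $\mu$ on $H=L_2[0,1]$, with $E\|X\|^2<\infty$. Write

$$X-EX=\sum_{j\ge1}\xi_j\psi_j,\qquad \operatorname{var}(\xi_j)=\theta_j,\qquad \theta_1\ge\theta_2\ge\cdots,$$

for the expansion in a complete orthonormal system of covariance eigenfunctions. The gradient of $g$ at $x$ is $\nabla g(x)=\sum_j\gamma_{xj}\psi_j$.

Hall, Müller and Yao (2009) introduced the nonparametric estimation of these derivatives. Their Theorem 3 states that a kernel-weighted difference quotient converges in probability to $\gamma_{xj}$, for one fixed $j$ and one fixed $x$. It requires Fréchet differentiability at $x$, distinct leading eigenvalues, and bandwidths that satisfy a condition on unknown small ball probabilities. It gives no rate, and they leave open the explicit construction of an estimator that converges in norm.

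Müller and Yao (2010) treated additive $g$. Ferraty and Nagy (2022) bounded the error in norm of a local linear estimator at a fixed $x$. They assume a second-order expansion of $g$, their bound involves the smallest eigenvalue of a local design matrix of growing dimension, and it is not accompanied by a lower bound. We know of no published minimax rate for the gradient field.

More is known about $g$ itself; see Mas (2012), Meister (2016), Adcock, Griebel and Maier (2024) and Jirak et al. (2025). The closest result is that of Liu (2026). He obtains the minimax squared error $(\log n)^{-(a+1)}$ for bounded Lipschitz $g$, when $\theta_j\asymp j^{-a}$ and $\mu$ is a known product law such as a Gaussian one. Bizeul and Klartag (2025) study Lipschitz regression under finite-dimensional log-concave laws.

We measure the performance of an estimator $\tilde G$ of the gradient field by

$$\mathcal R_n(\tilde G,g)=E\int\|\tilde G(x)-\nabla g(x)\|^2\,\mu(dx)=E\int\sum_{j\ge1}(\tilde\gamma_{xj}-\gamma_{xj})^2\,\mu(dx). \tag{2}$$

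For log-concave $\mu$ with injective covariance, we strengthen the theorem of Hall, Müller and Yao in three ways. All directions are estimated together by an explicit procedure. Fréchet differentiability is replaced by a square-integrable weak gradient and a fourth moment. Consistency is sharpened to matching upper and lower rates, for smoothness $\alpha\le1$ and polynomial or exponential eigenvalues.

Our conclusions are integrated over $x$, and make no claim at a prescribed curve, where a weak gradient is not defined. Our design condition also differs from theirs, although it includes all nondegenerate Gaussian predictors.

Section 2 defines the estimator and Section 3 states its properties. Section 4 applies the results to Brownian predictors. Two auxiliary results and all proofs are in Section 5.

## 2. Proposed estimation procedure

Fix $b\in(0,1)$ and put $M=\lfloor n^b\rfloor$ and $\Lambda=n^{(1-b)/2}$. We take $n$ large enough that $M\le n/3$. The curves $X_1,\dots,X_M$ serve as centers. From the other observations take disjoint index sets $S_1$ and $S_2$, each of size $\lfloor n/3\rfloor$.

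For a smoothing parameter $t\in(0,1]$, let

$$h^2=t\log n,\qquad K(x,y)=e^{-\|x-y\|^2/(2h^2)},\qquad K_i(x)=K(x,X_i),\qquad D_t=\sum_{i\le M}K_i^2 .$$

We select $t$ from $\mathcal T=\{1,\frac12,\frac14,\dots\}\cap[\Lambda^{-1/5},1]$ by

$$\hat t=\min\{t\in\mathcal T:\hat q(t)\le t^4\},\qquad \hat q(t)=\frac1{|S_1|}\sum_{l\in S_1}\frac1{1+D_t(X_l)}. \tag{3}$$

The value $t=1$ always qualifies. The rule asks that most curves receive substantial total weight from the centers.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For $\phi=(\phi_1,\dots,\phi_M)\in\mathcal H^M$, write $\|\phi\|^2=\sum_i\|\phi_i\|_{\mathcal H}^2$ and

$$f_\phi=\frac{\sum_{i\le M}K_i\phi_i}{1+D_t}.$$

With $t=\hat t$, let $\hat\phi$ be the unique minimizer of the quadratic criterion

$$\sum_{l\in S_2}\big[\{Y_l-f_\phi(X_l)\}^2+t\|\nabla f_\phi(X_l)\|^2\big]+\Lambda\|\phi\|^2. \tag{4}$$

The estimator is $\hat G=\nabla\hat g$, where $\hat g=f_{\hat\phi}$. It needs neither estimated eigenfunctions nor a truncation point.

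Empirical derivative penalties in kernel spaces have been used before, for example by Rosasco et al. (2013) and Cabannes et al. (2021). An important feature of (4) is that its resolution $\sqrt t$ is of smaller order than the bandwidth $h$.

## 3. Theoretical properties

### 3.1. Consistency of the estimated gradient field

**Assumption 1.** Every $\theta_j$ is positive, and for each $m$ the vector $(\xi_1,\dots,\xi_m)$ has a log-concave density.

Equivalently, $\mu$ is a log-concave measure with injective covariance. Ties among the eigenvalues are allowed.

For real or $H$-valued $f$, write $\|f\|_p=(E\|f(X)\|^p)^{1/p}$. Let $C_b^1$ be the space of bounded functionals with bounded continuous gradient, and put

$$\mathcal E(f,v)=E\langle\nabla f(X),\nabla v(X)\rangle,\qquad |v|_t^2=\mathcal E(v,v)+t^{-1}\|v\|_2^2 .$$

Under Assumption 1, the form $\mathcal E$ on $C_b^1$ is closable in $L_2(\mu)$ and its closure is a Dirichlet form [Ambrosio, Savaré and Zambotti (2009), Theorem 1.2]. The domain of the closure is the Sobolev space $W$. Thus $g\in W$ means that there are $f_k\in C_b^1$ with $f_k\to g$ and $\nabla f_k$ convergent, both in mean square. The limit $\nabla g$ does not depend on the sequence.

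By dominated convergence, the members of $C_b^1$ that depend on finitely many coordinates $\langle x,\psi_j\rangle$ are dense in $W$. The space $W$ contains all Lipschitz functionals and, as Section 4 shows, some that are nowhere continuous.

**Assumption 2.** $g\in W$ and $\|g\|_4<\infty$.

We describe the smoothness of the gradient by the modulus

$$\omega_g(t)=\sup\{\mathcal E(g,v):v\in W,\ |v|_t\le1\}.$$

Let $A\ge0$ be the self-adjoint operator associated with $\mathcal E$, and let $\nu_g$ be the spectral measure of $g$ for $A$. Then

$$\omega_g(t)^2=\int\frac{t\lambda^2}{1+t\lambda}\,\nu_g(d\lambda). \tag{5}$$

Hence $\omega_g(t)$ is nondecreasing and $\omega_g(t)^2/t$ is nonincreasing. Since $\int\lambda\,d\nu_g=\|\nabla g\|_2^2$, we also have $\omega_g(t)\le\|\nabla g\|_2$, and $\omega_g(t)\to0$ as $t\downarrow0$ for every $g\in W$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Gamma^2=\sigma^2+\|g\|_4^2+\|\nabla g\|_2^2$. There are constants $C_b$ and $n_b$, depending only on $b$, such that for $n\ge n_b$,*

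$$\mathcal R_n(\hat G,g)\le C_b\,E\{\omega_g(\hat t)^2+\Gamma^2\hat t\}. \tag{6}$$

*Moreover, $\hat t\to0$ in probability, and so $\mathcal R_n(\hat G,g)\to0$. This convergence remains true if $\mu$ merely has a density, bounded away from zero and infinity, with respect to a law satisfying Assumption 1.*

No rate of decrease of the eigenvalues is assumed in Theorem 1.

### 3.2. Convergence rates and their optimality

For $C_0>0$ and $0<\alpha\le1$, define

$$\mathcal G(C_0,\alpha)=\{g\in W:\ \|g\|_4\le C_0,\ \ \omega_g(t)\le C_0t^{\alpha/2}\text{ for }0<t\le1\}.$$

By (5),

$$\omega_g(t)^2\le t^\alpha\|A^{(1+\alpha)/2}g\|_2^2, \tag{7}$$

so the condition on $\omega_g$ holds on the ball of order $1+\alpha$ in the Sobolev scale generated by $A$. For $\alpha=1$ it says exactly that $\|Ag\|_2\le C_0$. When $X$ is Gaussian, this reads

$$E\|\nabla^2g(X)\|_{\rm HS}^2+\sum_j\theta_j^{-1}E\gamma_{Xj}^2\le C_0^2 .$$

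We consider polynomially decreasing eigenvalues, and also the regime emphasized by Hall, Müller and Yao, in which

$$\log\theta_j=-Bj^\beta+o(j^\beta),\qquad B,\beta>0. \tag{8}$$

In the latter case put

$$L_n=\Big(\frac{\beta+1}{\beta}\Big)^{\beta/(\beta+1)}\Big(\frac B2\Big)^{1/(\beta+1)}(\log n)^{\beta/(\beta+1)}.$$

**Theorem 2.** *Let Assumption 1 hold and let $0<\alpha\le1$.*

*(a) If $\theta_j=O(j^{-a})$ with $a>1$, then*
$$\sup_{g\in\mathcal G(C_0,\alpha)}\mathcal R_n(\hat G,g)=O\{(\log n)^{-\alpha(a+1)}\}.$$

*(b) If (8) holds, then*
$$\sup_{g\in\mathcal G(C_0,\alpha)}\mathcal R_n(\hat G,g)\le\exp\big[-\{2\alpha\, b^{\beta/(\beta+1)}+o(1)\}L_n\big].$$

Let $\mathcal M_n=\inf_{\tilde G}\sup_{g\in\mathcal G(C_0,\alpha)}\mathcal R_n(\tilde G,g)$, where the estimators $\tilde G$ may use knowledge of $\mu$. The next bound holds for each individual design.

**Theorem 3.** *Let Assumption 1 hold, let $0<\alpha\le1$, and let $\varepsilon$ be $N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$. There is $c>0$, depending only on $C_0$, $\sigma$ and $\sum_j\theta_j$, such that for $n\ge48$,*

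$$\mathcal M_n\ge c\,\sup_{m\ge1}\Big\{\frac1m\Big(\frac{\theta_1\cdots\theta_m}{n^2}\Big)^{1/m}\Big\}^{\alpha}. \tag{9}$$

*Consequently,*

$$\mathcal M_n\asymp(\log n)^{-\alpha(a+1)}\qquad\text{if }\theta_j\asymp j^{-a},\ a>1, \tag{10}$$

$$\mathcal M_n=\exp[-\{2\alpha+o(1)\}L_n]\qquad\text{if (8) holds.} \tag{11}$$

In these two regimes, then, the rate is unaffected by dependence among the scores, by boundaries of the support, or by ignorance of the design. The estimator attains (10) for every $b$. Its guaranteed exponent approaches the one in (11) as $b\uparrow1$.

### 3.3. The need for a condition on the design

Assumption 1 cannot be replaced by the requirement that the scores be independent with bounded densities. Fix a unit vector $e\in H$ and a nondegenerate centered Gaussian element $Z$ of $e^\perp$. Consider predictors

$$X=Ue+Z, \tag{12}$$

where $U$ is independent of $Z$ and uniform on an open subset of $(0,1)$ of measure at least $\frac12$. Each such law is a countable mixture of laws satisfying Assumption 1. Hence $\mathcal E$ is closable, and $W$ and $\nabla g$ are well defined.

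**Theorem 4.** *Let $\varepsilon$ be $N(0,1)$ and independent of $X$. No estimator based on the data alone satisfies $\int\|\tilde G-\nabla g\|^2d\mu\to0$ in probability for every predictor of the form (12) and every bounded $g\in W$.*

## 4. Application to Brownian predictors

For Brownian motion, $\theta_j\asymp j^{-2}$, so with normal errors the minimax rate is $(\log n)^{-3\alpha}$. The corresponding resolution is $\sqrt t\asymp(\log n)^{-3/2}$. By contrast, a ball about a given curve must have radius at least of order $(\log n)^{-1/2}$ if it is to contain any data with nonvanishing probability.

The same upper bound holds if the curves are conditioned to lie in a closed convex set of positive probability, such as a band. The conditional law is log-concave, and its covariance is at most a constant multiple of the original one. Its scores are in general dependent.

For an example beyond the reach of Fréchet calculus, let $X$ be Brownian motion and take

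$$g(x)=\sum_jj^{\kappa}\langle x,\psi_j\rangle^2,\qquad 0<\kappa<\tfrac12,$$

a measure of the roughness of $x$. This functional is essentially unbounded on every ball, so no version of it is continuous at any point. The series converges in $L_4(\mu)$, and $\xi_j^2-\theta_j$ is an eigenfunction of $A$ with eigenvalue $2/\theta_j$ and squared norm $2\theta_j^2$. Therefore

$$\|A^{(1+\alpha)/2}g\|_2^2\asymp\sum_jj^{2\kappa-2+2\alpha}.$$

By (7) and Theorem 2, the gradient field is estimated with risk $O\{(\log n)^{-3\alpha}\}$ for every $0<\alpha<\frac12-\kappa$.

## 5. Auxiliary results and proofs

Unless stated otherwise, $C$ denotes an absolute constant whose value may change. We use the following published facts about a random vector $V\in\mathbb R^m$ with a log-concave density and covariance $\Sigma$. Here $Z_s$ is $N(0,sI_m)$ and independent of $V$. Recall that $V+Z_s$ is again log-concave.

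**(F1)** For continuously differentiable $f$,
$$\operatorname{var}\{f(V)\mid V+Z_s=z\}\le sE\{|\nabla f(V)|^2\mid V+Z_s=z\}.$$
This is the inequality of Brascamp and Lieb (1976).

**(F2)** If $Ef(V)^2<\infty$, the $L_2$ norm of $E\{f(V)\mid V+Z_s\}$ is a log-convex function of $s\ge0$. Klartag and Putterman (2023, Theorem 2.4) prove this for $f$ with a square-integrable gradient. It extends to all square-integrable $f$ by density.

**(F3)** For $p\ge1$,
$$P\big[|V-EV|>C\{(\operatorname{tr}\Sigma)^{1/2}+p\|\Sigma\|_{\rm op}^{1/2}\}\big]\le e^{-p}.$$
This is Paouris' inequality in the form of Adamczak et al. (2014). It passes to infinite sequences by monotone convergence.

**(F4)** The density of $V$ is bounded by $C^m(\det\Sigma)^{-1/2}$. This is the form for densities of the slicing theorem of Klartag and Lehec (2025).

**(F5)** For continuously differentiable $f$, $\operatorname{var}f(V)\le C\operatorname{tr}(\Sigma)\,E|\nabla f(V)|^2$ [Bobkov (1999)].

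### 5.1. Bounds on the selected smoothing parameter

Put $q(t)=\int(1+D_t)^{-1}d\mu$ and $Q(t)=Eq(t)$. By (3) and Markov's inequality,

$$P(\hat t>t)\le Q(t)/t^4,\qquad t\in\mathcal T. \tag{13}$$

**Lemma 1.** *Let Assumption 1 hold, and put $\Theta_m=\sum_{j>m}\theta_j$. For all $m\ge1$ and $p\ge1$,*

$$Q(t)\le2e^{-p}+\frac1M\exp\Big\{Cm+C\,\frac{\Theta_m+p^2\theta_{m+1}}{h^2}\Big\}\prod_{j\le m}\Big\{1+\Big(1+\frac p{\sqrt m}\Big)\frac{\sqrt{\theta_j}}h\Big\}.$$

*Proof.* By (F3), outside an event of probability $2e^{-p}$,

$$\sum_{j\le m}\xi_j^2/\theta_j\le C(\sqrt m+p)^2,\qquad\sum_{j>m}\xi_j^2\le C(\Theta_m+p^2\theta_{m+1}).$$

Partition this region into cells by a grid of cubes of side $h$ in the first $m$ coordinates. Each cell has squared diameter at most $d^2=mh^2+C(\Theta_m+p^2\theta_{m+1})$.

The cubes that are used lie in an ellipsoid with semiaxes $C\{(\sqrt m+p)\sqrt{\theta_j}+h\sqrt m\}$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. So the number of cells is at most $C^m$ times the product in the statement.

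Let $x$ lie in a cell of probability $\pi_0>0$, and let $J$ be the number of centers in that cell. Then $1+D_t(x)\ge e^{-d^2/h^2}(1+J)$. Since $J$ is binomial, $E(1+J)^{-1}\le(M\pi_0)^{-1}$. Each cell therefore contributes at most $e^{d^2/h^2}/M$ to $Q(t)$. ∎

### 5.2. Approximation of a functional and its gradient

For given $m$, let $V=(\langle X,\psi_j\rangle)_{j\le m}$, and identify functions on $\mathbb R^m$ with functionals of these coordinates. Let $\mu_r$ be the law of $V+Z_r$, and let $\|\cdot\|_{(r)}$ be the norm of $L_2(\mu_r)$. Tensors carry the Hilbert–Schmidt norm.

Put $P_sf(x)=Ef(x+Z_s)$. For $s>0$ and $f\in L_2(\mu_{r+s})$, the function $P_sf$ is smooth, and its derivatives at $x$ are, up to normalization, the Hermite coefficients of $f(x+\cdot)$. Parseval's identity gives

$$\|f\|_{(r+s)}^2=\sum_{j\ge0}\frac{s^j}{j!}\|\nabla^jP_sf\|_{(r)}^2. \tag{14}$$

In particular, $P_s:L_2(\mu_{r+s})\to L_2(\mu_r)$ is a contraction. Its adjoint $P_s^*$ is the conditional expectation in (F2), with $V+Z_r$ in place of $V$.

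The next lemma shows that a function smoothed at variance $N\tau/2$ can match both $g$ and $\nabla g$ at the finer scale $\tau$. The cost is exponential in $N$ and does not depend on the dimension.

**Lemma 2.** *Let Assumption 1 hold. Let $g\in W$, $\tau>0$ and $\eta>0$, let $N\ge2$ be an integer, and put $s=N\tau/2$. There exist $m$ and $w\in L_2(\mu_s)$ such that $u=P_sw$ belongs to $W$ and*

$$|g-u|_\tau\le8\omega_g(\tau)+\eta,\qquad\|w\|_{(s)}\le4^{N+1}\big(\|g\|_2+\sqrt\tau\,\|\nabla g\|_2\big).$$

The heat flow of Klartag and Putterman has already been used for $L_2$ approximation by polynomials under strongly log-concave laws. See Appendix H of arXiv:2612.27425, which credits an announcement by Bizeul and Klartag, and also arXiv:2612.44755 on that problem. Here gradients must be approximated as well, and there is no positive lower bound on curvature. We combine (F2) with repeated use of averaged Taylor polynomials, a classical device in Sobolev approximation.

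*Proof.* The case $g=0$ is trivial. Note that $|\omega_g-\omega_{g_0}|\le\|\nabla(g-g_0)\|_2$. By density, it is therefore enough to prove the lemma for $g_0\in C_b^1(\mathbb R^m)$, with $\eta=0$ and with $4^N$ in place of $4^{N+1}$. Write $\omega=\omega_{g_0}(\tau)$ and $\delta=\tau/2$.

We construct $w_i\in L_2(\mu_{(i+2)\delta})$ recursively for $i\ge0$, and set

$$g_{i+1}=P_\delta w_i,\qquad u_i=P_\tau w_i=P_\delta g_{i+1},\qquad R_i=\sum_{j\ge2}\frac{\tau^j}{j!}\|\nabla^ju_i\|_{(i\delta)}^2.$$

By (14), all derivatives of $g_{i+1}$ lie in $L_2(\mu_{(i+1)\delta})$. Apply (14) to $\nabla^2g_{i+1}$ and use $j(j-1)2^{-j}\le\frac34$. This gives

$$\tau^2\|\nabla^2g_{i+1}\|_{((i+1)\delta)}^2=4\sum_{j\ge2}\frac{j(j-1)}{2^j}\,\frac{\tau^j}{j!}\|\nabla^ju_i\|_{(i\delta)}^2\le3R_i. \tag{15}$$

*Step 1: the initial approximation.* Let $w_0(z)=E\{g_0(V)\mid V+Z_\tau=z\}$. This function is bounded, so $v=g_0-u_0$ lies in $C_b^1$. Parseval's identity conditional on $V$, followed by (F1), gives

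$$\|v\|_2^2+\tau\|\nabla u_0\|_2^2+R_0=E\{g_0(V)-w_0(V+Z_\tau)\}^2\le\tau\|\nabla g_0\|_2^2.$$

Substituting $\nabla u_0=\nabla g_0-\nabla v$, we obtain

$$|v|_\tau^2+R_0/\tau\le2\mathcal E(g_0,v)\le2\omega|v|_\tau.$$

It follows that

$$|g_0-u_0|_\tau\le2\omega,\qquad R_0\le\tau\omega^2. \tag{16}$$

*Step 2: the recursion.* For $i\ge1$, let $V_i$ have law $\mu_{i\delta}$ and be independent of $Z_\tau$. Define

$$T_i(x,z)=g_i(x)+\langle\nabla g_i(x),z-x\rangle,\qquad w_i(z)=E\{T_i(V_i,z)\mid V_i+Z_\tau=z\}.$$

Since $\nabla_xT_i(x,z)=\nabla^2g_i(x)(z-x)$, (F1) and (15) yield

$$E\{T_i(V_i,V_i+Z_\tau)-w_i(V_i+Z_\tau)\}^2\le\tau E|\nabla^2g_i(V_i)Z_\tau|^2=\tau^2\|\nabla^2g_i\|_{(i\delta)}^2\le3R_{i-1}.$$

Put $e_i=g_i-u_i$. By Parseval's identity conditional on $V_i$, the left-hand side equals $\|e_i\|_{(i\delta)}^2+\tau\|\nabla e_i\|_{(i\delta)}^2+R_i$. Induction from (16) now gives

$$\|e_i\|_{(i\delta)}^2\le3^i\tau\omega^2,\qquad i\ge1. \tag{17}$$

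By Jensen's inequality and (14),

$$\|w_i\|_{((i+2)\delta)}^2\le\|g_i\|_{(i\delta)}^2+\tau\|\nabla g_i\|_{(i\delta)}^2\le2\|w_{i-1}\|_{((i+1)\delta)}^2 .$$

Hence $\|g_N\|_{(N\delta)}\le2^{N/2}\|g_0\|_2$. Telescoping the relations $g_i=e_i+P_\delta g_{i+1}$, we have, in $L_2(\mu_\delta)$,

$$g_1=F+P_{(N-1)\delta}\,g_N,\qquad F=\sum_{i=1}^{N-1}P_{(i-1)\delta}\,e_i. \tag{18}$$

*Step 3: splitting the accumulated error.* For $f\in L_2(\mu_\delta)$, let $y_l=\|P_{l\delta}^*f\|_{((l+1)\delta)}$. By (F2), the sequence $4^ly_l$ is log-convex, and so is bounded by its values at the endpoints. Thus

$$y_l\le4^{-l}(y_0+4^{N-1}y_{N-1}),\qquad0\le l\le N-1 .$$

Since $\sum_{i\ge1}3^{i/2}4^{1-i}<4$, (17) implies

$$\int fF\,d\mu_\delta\le\sum_{i=1}^{N-1}y_{i-1}\|e_i\|_{(i\delta)}\le4\sqrt\tau\,\omega\,y_0+4^N\sqrt\tau\,\omega\,y_{N-1}.$$

The right-hand side is the support function, evaluated at $f$, of the weakly compact convex set

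$$\big\{F_1+P_{(N-1)\delta}F_2:\ \|F_1\|_{(\delta)}\le4\sqrt\tau\,\omega,\ \ \|F_2\|_{(N\delta)}\le4^N\sqrt\tau\,\omega\big\}.$$

By the separation theorem, $F$ belongs to this set.

Take such a representation and put $w=F_2+g_N$. Since $\omega\le\|\nabla g_0\|_2$, the bound on $\|w\|_{(s)}$ follows. The function $u=P_{N\delta}w$ is smooth, and $u$ and $\nabla u$ are square integrable by (14). Multiplication by smooth cutoffs shows that $u\in W$.

Applying $P_\delta$ to (18) gives $u_0-u=P_\delta F_1$. By (14),

$$|P_\delta F_1|_\tau^2\le\delta^{-1}\|F_1\|_{(\delta)}^2\le32\omega^2.$$

With (16), this proves that $|g_0-u|_\tau\le(2+\sqrt{32})\,\omega\le8\omega$. ∎

### 5.3. Proof of Theorem 1

In this proof $C$ may depend on $b$, and $n\ge n_b$. We may assume $\Gamma>0$.

*Step 1: pointwise bounds.* With $p_i=K_i^2$, we have $\|\nabla K_i\|^2=h^{-2}p_i\log(1/p_i)$. Also $p\log(1/p)\le2(p+n^{-2})\log n$ for $0<p\le1$. Hence

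$$\sum_i\|\nabla K_i\|^2\le2(1+D_t)/t .$$

Put $\zeta=(1+D_t)^{-1}$. The Cauchy–Schwarz inequality gives

$$\|\nabla\zeta\|\le3\zeta/\sqrt t,\qquad\sum_i(\zeta K_i)^2\le1,\qquad\sum_i\|\nabla(\zeta K_i)\|^2\le25/t. \tag{19}$$

Every $f\in\mathcal H$ lies in $C_b^1$, with $|f(x)|\le\|f\|_{\mathcal H}$ and $\|\nabla f(x)\|\le\|f\|_{\mathcal H}/h$. Consequently $f_\phi\in C_b^1$, and

$$f_\phi(x)^2+t\|\nabla f_\phi(x)\|^2\le37\|\phi\|^2\qquad\text{for all }x. \tag{20}$$

*Step 2: comparison with a fixed element.* Condition on the centers and on the observations in $S_1$, so that $t=\hat t$ is fixed. Write $E'$ for the conditional expectation. We use the leave-one-out argument for ridge regression; see Zhang (2003).

Adjoin one independent observation to $S_2$. For each index $l$ in the enlarged set, define elements of $\mathbb R\times H$ by

$$J_l\phi=\big(f_\phi(X_l),\sqrt t\,\nabla f_\phi(X_l)\big),\qquad y_l=(Y_l,0).$$

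By (20), $\|J_l\|^2\le37$. Let $\phi^+$ minimize (4) over the enlarged set, and let $\phi^{(l)}$ be the minimizer when $l$ is omitted. Put $\Omega_l=\Lambda I+\sum_{k\ne l}J_k^*J_k$. Subtracting the normal equations gives $\phi^+-\phi^{(l)}=\Omega_l^{-1}J_l^*(y_l-J_l\phi^+)$, so

$$y_l-J_l\phi^{(l)}=(I+J_l\Omega_l^{-1}J_l^*)(y_l-J_l\phi^+).$$

The operator in parentheses has norm at most $1+37/\Lambda$. Sum the squared norms over $l$, and use the minimality of $\phi^+$ and exchangeability. With $\mathcal L(f)=\sigma^2+\|f-g\|_2^2+t\|\nabla f\|_2^2$, we find for every fixed $\phi$ that

$$E'\mathcal L(\hat g)\le(1+37/\Lambda)^2\{\mathcal L(f_\phi)+3\Lambda\|\phi\|^2/n\}.$$

For $v\in W$, the quantity $\{\mathcal L(g+v)-\mathcal L(g)\}/t=|v|_t^2+2\mathcal E(g,v)$ lies between $\frac12|v|_t^2-2\omega_g(t)^2$ and $2|v|_t^2+\omega_g(t)^2$. Also $\mathcal L(g)\le\Gamma^2$. Therefore

$$E'|\hat g-g|_t^2\le C\Big\{|f_\phi-g|_t^2+\omega_g(t)^2+\frac{\Gamma^2}{\Lambda t}+\frac{\Lambda\|\phi\|^2}{nt}\Big\}. \tag{21}$$

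*Step 3: choice of $\phi$.* Let $N=\lfloor(\log\Lambda)/6\rfloor$, so that $16^N\le\Lambda^{1/2}$. For each $t\in\mathcal T$ put $\tau=2h^2/N$. Then $t\le\tau\le Ct$. Lemma 2, with $\eta=\Gamma\sqrt t$, provides deterministic functions $w$ and $u=P_{h^2}w$ satisfying

$$|u-g|_t^2\le C\{\omega_g(t)^2+\Gamma^2t\},\qquad\|w\|_{(h^2)}^2\le C\Lambda^{1/2}\Gamma^2. \tag{22}$$

Take $\phi_i=K_iu$, so that $f_\phi=(1-\zeta)u$. To see that $\phi_i\in\mathcal H$, let a prime denote the first $m$ coordinates. A Gaussian change of measure gives

$$u(x)=E_Z\Big[w(X_i'+Z_{h^2})\exp\Big\{\frac{\langle Z_{h^2},x'-X_i'\rangle}{h^2}-\frac{|x'-X_i'|^2}{2h^2}\Big\}\Big].$$

The exponential factors at $x$ and $y$ have inner product $\exp(\langle x'-X_i',y'-X_i'\rangle/h^2)$. Thus $u$ has squared norm at most $P_{h^2}(w^2)(X_i')$ in the space with this reproducing kernel.

The same bound holds for the kernel $\exp(\langle x-X_i,y-X_i\rangle/h^2)$, which exceeds the first by a nonnegative definite kernel. Multiplying the second kernel by $K_i(x)K_i(y)$ produces $K(x,y)$. Hence $\|\phi_i\|_{\mathcal H}^2\le P_{h^2}(w^2)(X_i')$, and $E\|\phi\|^2\le CM\Lambda^{1/2}\Gamma^2$ for each fixed $t$.

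We have $|\mathcal T|\le\log n$, $\Lambda M/n\le\Lambda^{-1}$ and $\hat t\ge\Lambda^{-1/5}$. Summing over $\mathcal T$ shows that the last two terms of (21), at $t=\hat t$, have expectation at most

$$C\Gamma^2\Lambda^{-3/10}\log n. \tag{23}$$

*Step 4: the effect of $\zeta$.* Write $f_\phi-g=(1-\zeta)(u-g)-\zeta g$. By (19), $|(1-\zeta)(u-g)|_t\le4|u-g|_t$.

Put $I_1=\|\zeta\nabla g\|_2$ and $I_2=\|\zeta g\|_2/\sqrt t$. By (19) again, $|\zeta g|_t\le I_1+4I_2$ and $|\zeta^2g|_t\le I_1+7I_2$. Testing against $\zeta^2g$, as in Caccioppoli's inequality, gives

$$I_1^2\le\mathcal E(g,\zeta^2g)+6I_1I_2\le\omega_g(t)(I_1+7I_2)+6I_1I_2 .$$

Hence $I_1\le C\{\omega_g(t)+I_2\}$. Since $\zeta^4\le\zeta$, we also have $I_2^2\le\|g\|_4^2\,q(t)^{1/2}/t$. Together with (22), this yields

$$|f_\phi-g|_t^2\le C\big[\omega_g(t)^2+\Gamma^2\{t+q(t)^{1/2}/t\}\big]. \tag{24}$$

Let $\Delta=\max_{t\in\mathcal T}|\hat q(t)-q(t)|$. Then $E\Delta\le Cn^{-1/2}\log n$, and $q(\hat t)\le\hat t^4+\Delta$ by (3). Since $\Lambda\le n^{1/2}$,

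$$E\{q(\hat t)^{1/2}/\hat t\}\le E\hat t+C\Lambda^{-3/10}\log n. \tag{25}$$

Finally, $\Lambda^{-3/10}\log n\le C\Lambda^{-1/5}\le C\hat t$. Combining (21) and (23)–(25) proves (6).

*Step 5: consistency.* Fix a dyadic $t\le1$. For large $n$ we have $t\in\mathcal T$ and $h\ge1$. For every $x$, the strong law then gives

$$D_t(x)\ge\sum_{i\le M}e^{-\|x-X_i\|^2}\to\infty\quad\text{almost surely}.$$

Thus $Q(t)\to0$, and (13) shows that $\hat t\to0$ in probability. Bounded convergence in (6) gives $\mathcal R_n(\hat G,g)\to0$.

Now suppose only that $\mu$ is within constant factors of a law $\mu^\circ$ satisfying Assumption 1. The two laws have equivalent Sobolev norms, so $\mathcal E$ is closable and $W$ is unchanged. Apart from closability, log-concavity entered the proof only through (22). Applying Lemma 2 under $\mu^\circ$ gives (22) with the modulus $\omega_g^\circ$ of that law and with different constants. Hence (6) holds with $\omega_g+\omega_g^\circ$ in place of $\omega_g$, and both moduli tend to zero. ∎

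### 5.4. Proof of Theorem 2

For $g\in\mathcal G(C_0,\alpha)$, the inequality $\|\nabla g\|_2^2\le\omega_g(1)|g|_1$ gives $\|\nabla g\|_2\le2C_0$. By (6), the maximal risk is therefore $O(E\hat t^\alpha)$. By (13), it is $O(t^\alpha)$ for any deterministic sequence $t\in\mathcal T$ with $Q(t)\le t^5$.

(a) Let $m=\lfloor c\log n\rfloor$ and $p=\sqrt m$. Choose $t\in\mathcal T$ with $m^{-a}\le h^2\le2m^{-a}$, so that $t\asymp(\log n)^{-a-1}$.

In Lemma 1, we have $(\Theta_m+m\theta_{m+1})/h^2=O(m)$. The product is at most $e^{O(m)}(m^m/m!)^{a/2}=e^{O(m)}$. The implied constants do not depend on $c$. For $c$ small enough and all large $n$, it follows that

$$Q(t)\le2e^{-\sqrt m}+n^{-b/2}\le t^5 .$$

(b) Fix $b'\in(0,b)$ and put

$$L=(b')^{\beta/(\beta+1)}L_n,\qquad p=L^2,\qquad m=\lceil(3L/B)^{1/\beta}\rceil .$$

Choose $t\in\mathcal T$ with $e^{-L}\le h\le2e^{-L}$, so that $t=e^{-\{2+o(1)\}L}$. By (8), $\Theta_m=O(e^{-9L/4})$, and hence $(\Theta_m+p^2\theta_{m+1})/h^2\to0$.

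The logarithm of the product in Lemma 1 is at most

$$m\log(2+p)+\sum_{j\le m}\big(L+\tfrac12\log\theta_j\big)_+=\{1+o(1)\}\frac\beta{\beta+1}\Big(\frac2B\Big)^{1/\beta}L^{(\beta+1)/\beta}=\{b'+o(1)\}\log n.$$

Also $m=o(\log n)$. Thus $Q(t)\le2e^{-L^2}+n^{b'-b+o(1)}\le t^5$ for large $n$. Letting $b'\uparrow b$ completes the proof. ∎

### 5.5. Proof of Theorem 3

We construct disjoint bumps on random balls, smooth them, and apply the van Trees argument [Gill and Levit (1995)]. Liu (2026) also uses bumps on random balls, for product designs.

*Step 1: the bumps.* Fix $m$ and put

$$r=c_1\sqrt m\,(n^{-2}\theta_1\cdots\theta_m)^{1/(2m)},\qquad\rho=r/(2m).$$

By (F4), the absolute constant $c_1$ can be chosen so that every ball of radius $r$ in the first $m$ coordinates has probability at most $1/n$.

Take a homogeneous Poisson process on $\mathbb R^m$ with an average of one point per ball of radius $r$. Let $U_k$ be the open ball of radius $r$ about the $k$th point, with the closed balls about all other points removed. Define

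$$v_k(x)=\min\{1,\operatorname{dist}(x,U_k^c)/\rho\}.$$

Suppose exactly one Poisson point lies within $r+\rho$ of $x$, and that it lies within $r-\rho$. Then $\sum_kv_k(x)^2=1$. For each $x$, this event has probability

$$\Big(1-\frac1{2m}\Big)^m\exp\Big\{-\Big(1+\frac1{2m}\Big)^m\Big\}\ge\tfrac12e^{-\sqrt e}>\tfrac1{11}.$$

By Fubini's theorem, we can fix a realization and retain finitely many of the $v_k$ so that

$$\sum_k\|v_k\|_2^2\ge\tfrac1{12},\qquad\sum_k\|\nabla v_k\|_2^2\le\rho^{-2},\qquad\mu(U_k)\le1/n. \tag{26}$$

The second bound holds because the $U_k$ are disjoint. Each $v_k$ lies in $W$, by mollification.

Let $\nu=\sum_k\nu_{v_k}$. By (F5) and density, the kernel of $A$ consists of the constants, and the rest of its spectrum lies in $[\lambda_1,\infty)$, where $\lambda_1=(C\sum_j\theta_j)^{-1}$. From (26),

$$\nu(\{0\})=\sum_k\{Ev_k(X)\}^2\le1/n,\qquad\nu\big((48\rho^{-2},\infty)\big)\le1/48.$$

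For $n\ge48$ it follows that

$$\nu([\lambda_1,48\rho^{-2}])\ge1/24. \tag{27}$$

*Step 2: the Bayes risk.* Let $\Psi=(I+A)^{-(1+\alpha)/2}$. This operator is an average of the Markov operators $e^{-sA}$ with respect to a gamma density in $s$. It is therefore a contraction on both $L_2(\mu)$ and $L_\infty(\mu)$.

For $z_k\in[-1,1]$, put $g_z=C_0\sum_kz_k\Psi v_k$. Then $|g_z|\le C_0$, and (7) shows that $g_z\in\mathcal G(C_0,\alpha)$.

Give the $z_k$ independent priors with density $\cos^2(\pi z_k/2)$. Let $\ell_k$ be the derivative in $z_k$ of the logarithm of the joint density of $z$ and the data. The second-moment matrix of $(\ell_k)$ is

$$\pi^2I+\frac{nC_0^2}{\sigma^2}\Big(\int\Psi v_k\,\Psi v_l\,d\mu\Big)_{k,l}\ \le\ \Big(\pi^2+\frac{C_0^2}{\sigma^2}\Big)I .$$

The inequality holds because $\Psi$ is a contraction and the $v_k$ are orthogonal, with $\|v_k\|_2^2\le1/n$.

Write $G_k=\nabla\Psi v_k$. For any estimator with finite Bayes risk, integration by parts in $z$ gives

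$$E\int\Big\langle\tilde G-\nabla g_z,\ \sum_k\ell_kG_k\Big\rangle d\mu=C_0\sum_k\|G_k\|_2^2 .$$

By the Cauchy–Schwarz inequality, the Bayes risk is at least $C_0^2(\pi^2+C_0^2/\sigma^2)^{-1}\sum_k\|G_k\|_2^2$. By (27),

$$\sum_k\|G_k\|_2^2=\int\frac{\lambda\,\nu(d\lambda)}{(1+\lambda)^{1+\alpha}}\ge\frac{\lambda_1}{24(1+\lambda_1)}\,(1+48\rho^{-2})^{-\alpha}.$$

Since $\rho^2=c_1^2(n^{-2}\theta_1\cdots\theta_m)^{1/m}/(4m)\le c_1^2\theta_1$, this proves (9).

*Step 3: the two regimes.* If $\theta_j\asymp j^{-a}$, take $m=\lceil\log n\rceil$. The expression in braces in (9) is then at least $e^{-2}\theta_m/m$. With Theorem 2(a), this gives (10).

Under (8), take $m=\lceil(2L_n/B)^{1/\beta}\rceil$. Then

$$\frac{2\log n}m\sim\frac{2\beta L_n}{\beta+1},\qquad\frac1m\sum_{j\le m}\log\theta_j\sim-\frac{2L_n}{\beta+1},\qquad\log m=o(L_n).$$

So (9) gives the lower bound in (11). The upper bound follows from Theorem 2(b), because $b<1$ is arbitrary. ∎

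### 5.6. Proof of Theorem 4

Suppose that such an estimator $\tilde G_n$ exists, and put $T_n(u)=E_Z\|\tilde G_n(ue+Z)\|^2$. All regression functionals below depend only on $u=\langle x,e\rangle$. We successively construct open intervals $I_j\subset(2^{-j-1},2^{-j})$, sets $F_j\subset I_j$ that are finite unions of closed intervals, functions $s_j$, and sample sizes $n_j$.

At stage $j$, take a $C^1$ function $r_j$ with compact support in $I_j$ and $\int(r_j')^2=1$. Then $|r_j|\le|I_j|^{1/2}$. Let $\mathsf P_j$ be the model in which $U$ is uniform on $(0,1)\setminus\bigcup_{i<j}F_i$ and $g=\sum_{i<j}s_i+r_j$.

Consistency under $\mathsf P_j$ implies that $\int_{I_j}T_n\to1$ in probability. By monotone convergence, there are therefore $n_j>n_{j-1}$ and a finite $k_j$ such that

$$\mathsf P_j\Big\{\int_{I_j}\min(T_{n_j},k_j)\ge\tfrac12\Big\}\ge\tfrac34. \tag{28}$$

Approximate $r_j$ by a $C^1$ staircase $s_j$ supported in $I_j$, with $|s_j|\le|I_j|^{1/2}$ and $s_j'=0$ off $F_j$. Both $|F_j|$ and $\sup|s_j-r_j|$ can be made arbitrarily small. We require in particular that $|F_j|\le1/(4k_j)$.

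Let $\mathsf P$ be the model in which $U$ is uniform on the open set $(0,1)\setminus\bigcup_jF_j$ and $g=\sum_js_j$. This $g$ is a uniform limit of members of $C_b^1$ whose gradients vanish $\mu$-almost everywhere. So $g$ is bounded, $g\in W$ and $\nabla g=0$.

For one observation, the total variation distance between $\mathsf P$ and $\mathsf P_j$ is at most

$$C\Big(|F_j|+\sup|s_j-r_j|+\sum_{i>j}|I_i|\Big).$$

All these quantities are chosen after $n_j$, so the bound can be made less than $1/(4n_j)$ for every $j$. By (28), with $\mathsf P$-probability at least $\frac12$,

$$\int\|\tilde G_{n_j}-\nabla g\|^2d\mu\ \ge\int_{I_j\setminus F_j}T_{n_j}\ \ge\ \tfrac14 .$$

This holds for every $j$, which contradicts consistency under $\mathsf P$. ∎
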